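# A short proof of selection consistency for sliced inverse regression with interaction detection

Claude

*Autonomous unpublished manuscript*

## Abstract

An elementary proof is given of the theorem of Jiang and Liu that both stages of their stepwise procedure Siri are selection consistent when the number of predictors diverges. The test statistics are expressed through minima and min-max values built from mean squares of affine functions. One relative error bound for these mean squares then controls both statistics over all subsets of predictors, and Markov's inequality is the only tail bound required. The signal in the first stage is bounded below by a trace inequality. With a standard covering argument added, the same proof gives exponential error probabilities, admits more predictors than the original theorem, and yields the sure screening property.

## 1 Introduction

Sliced inverse regression (Li, 1991) studies a response through the distribution of the predictors within slices of its range, and so needs no model for the link function. Zhong et al. (2012) turned this idea into a stepwise selection method called correlation pursuit. Jiang and Liu (2013, 2014) introduced Siri, whose first stage searches for differences among slice means and whose second stage also detects interactions. Their main result is that both stages remain consistent as the number of predictors $p$ grows with the sample size $n$. It appears as Theorems 5 and 6 of the 2013 preprint and as Theorems 1 and 2 of the journal version. Yu et al. (2014) and Li and Liu (2017) obtained related results for other statistics. We know of no later proof for Siri itself.

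The difficulty is that the statistics must be controlled for all $2^p$ possible sets of selected predictors. Consider, for example, the residual variance of a predictor $X_j$ given the predictors in a set $\mathcal A$. With $\Omega=\operatorname{Var}(X)$, it has two expressions:

$$
\Omega_{jj}-\Omega_{j\mathcal A}\,\Omega_{\mathcal A}^{-1}\,\Omega_{\mathcal Aj}
\;=\;\min_{a,b}\,E\,(X_j-a-b^TX_{\mathcal A})^2. \tag{1}
$$

Jiang and Liu (2013) work with the left side. They carry entrywise exponential bounds through the matrix inverse, which requires an eigenvalue estimate adapted from Wang (2009). The first stage needs a separate perturbation lemma adapted from Zhong et al. (2012), together with a long calculation with conditional normal distributions to bound the signal.

We work with the right side of (1). If sampling changes the mean square of every affine function by a factor within $1\pm\Delta$, then it changes every such minimum by a factor within $1\pm\Delta$, whatever $j$ and $\mathcal A$ are. The min-max principle extends this observation to the eigenvalues used in the first stage. This removes both perturbation lemmas and the outside results behind them. The signal calculation is replaced by a comparison of the traces of two Schur complements.

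Several ingredients have earlier sources. Passing a relative error through a least squares minimum is the subspace embedding argument of numerical linear algebra (Sarlós, 2006; Woodruff, 2014). Bounding a standardized Gram matrix by its second moment is customary in series estimation (Newey, 1997). Das and Kempe (2011) bounded the gain of a greedy step through the smallest eigenvalue of a residual covariance matrix, and Yu et al. (2014, Proposition 4.1) gave an analogue of our Lemma 3 for a trace statistic. From Jiang and Liu we keep the division into a population bound and a uniform approximation, the formulas for the population statistics, the argument of Lemma 2, and the counting step in Theorem 3. These are proved again here.

Section 2 sets out the model, and Section 2.1 defines the two statistics. The consistency theorem is stated in Section 2.2, and two further consequences of its proof are given in Section 2.3. Section 3 contains closing remarks. All proofs are in Appendix A, where Section A.1 alone proves the consistency theorem.

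## 2 The sliced inverse model and the consistency of Siri

Let $X\in\mathbb R^p$ be the predictors and let $Z\in\{1,\ldots,H\}$ be the slice containing the response, with $P(Z=h)=s_h>0$. As in Jiang and Liu (2013), $H$ and the $s_h$ are fixed, and the data are $n$ independent observations, of which $n_h=s_hn$ come from slice $h$. The dimension and the distribution of $X$ may vary with $n$.

Write $\mathcal G$ for the set of relevant predictors, which is the union of their groups 1 and 2. The model is

$$
X\mid Z=h\ \sim\ N(\mu_h,\Sigma_h),\qquad 1\le h\le H, \tag{2}
$$

$$
X_{\mathcal G^c}=\alpha+\beta^TX_{\mathcal G}+e,\qquad e\text{ normal and independent of }(X_{\mathcal G},Z). \tag{3}
$$

For the first stage, it is also assumed that

$$
\Sigma_1=\cdots=\Sigma_H,\quad\text{and }\mu_1,\ldots,\mu_H\text{ lie in an affine space of dimension }q. \tag{4}
$$

Jiang and Liu impose normality and (4) on $X_{\mathcal G}$, and (3) carries both over to $X$.

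Define the between-slice, within-slice and total covariance matrices by

$$
B=\operatorname{Var}(\mu_Z),\qquad W=\sum_h s_h\Sigma_h,\qquad \Omega=\operatorname{Var}(X)=W+B.
$$

Hats denote sample versions, with divisor $n_h$ for $\hat\Sigma_h$ and $n$ for $\hat\Omega$. A subscript $\mathcal A$ on a matrix selects a principal submatrix, and $\preceq$ is the positive semidefinite order. We need only the following consequence of Condition 1 of Jiang and Liu.

**Condition 1.** There are constants $0<\tau_{\min}<\tau_{\max}$ such that $\Sigma_h\succeq\tau_{\min}I$ for all $h$ and $\Omega\preceq\tau_{\max}I$.

### 2.1 The likelihood ratio statistics

We define the statistics by the closed forms that Siri evaluates. Let $\mathcal A$ be the current set of predictors and let $j\notin\mathcal A$. Let $\hat\lambda_i^{\mathcal A}$ be the $i$th largest eigenvalue of $\hat\Omega_{\mathcal A}^{-1}\hat B_{\mathcal A}$, taken to be zero for $i>|\mathcal A|$. The first stage uses

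$$
\hat l_{j|\mathcal A}=n\left(\hat F(\mathcal A\cup\{j\})-\hat F(\mathcal A)\right),\qquad
\hat F(\mathcal A)=-\sum_{i=1}^q\log\left(1-\hat\lambda_i^{\mathcal A}\right). \tag{5}
$$

For a covariance matrix $\Psi$ with $\Psi_{\mathcal A\cup\{j\}}$ nonsingular, the residual variance of coordinate $j$ given $\mathcal A$ is

$$
v_{j|\mathcal A}(\Psi)=\min\left\{b^T\Psi b:\ b_j=1,\ b_k=0\text{ for }k\notin\mathcal A\cup\{j\}\right\}
=\frac{\det\Psi_{\mathcal A\cup\{j\}}}{\det\Psi_{\mathcal A}}. \tag{6}
$$

The second stage compares the pooled residual variance with those in the slices:

$$
\hat l^{\,\mathrm{aug}}_{j|\mathcal A}=n\Big(\log v_{j|\mathcal A}(\hat\Omega)-\sum_h s_h\log v_{j|\mathcal A}(\hat\Sigma_h)\Big). \tag{7}
$$

### 2.2 Selection consistency of the two stages

Fix constants $\kappa>0$ and $\xi_0\ge0$. The signal in the first stage is measured by regression intercepts.

**Condition 2.** Under (4), write the conditional distribution of $X_j$, for $j\in\mathcal G$, as

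$$
X_j\mid X_{\mathcal G\setminus\{j\}},\,Z=h\ \sim\ N\left(\eta_j^{(h)}+b_j^TX_{\mathcal G\setminus\{j\}},\ \delta_j^2\right).
$$

Then $\operatorname{Var}(\eta_j^{(Z)})\ge\kappa n^{-\xi_0}$ for every $j\in\mathcal G$.

For the second stage, let $M_j=E(X_j\mid X_{\mathcal A},Z)$ and $V_j=\operatorname{Var}(X_j\mid X_{\mathcal A},Z)$, and put

$$
T_{j|\mathcal A}=\frac{\operatorname{Var}(M_j)-\operatorname{Cov}(M_j,X_{\mathcal A})\,\Omega_{\mathcal A}^{-1}\operatorname{Cov}(M_j,X_{\mathcal A})^T}{EV_j},
\qquad
J_{j|\mathcal A}=\log EV_j-E\log V_j.
$$

**Definition 1.** The set $\mathcal G$ is *detectable* if it is a union of waves $\mathcal G^{(1)},\mathcal G^{(2)},\ldots$ with the following property. Whenever $\mathcal A$ contains the first $k-1$ waves but does not contain the $k$th, some $j\in\mathcal G^{(k)}\setminus\mathcal A$ satisfies

$$
\max\left(T_{j|\mathcal A},J_{j|\mathcal A}\right)\ge\kappa n^{-\xi_0}. \tag{8}
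$$

This is Definition 2 of Jiang and Liu (2013), with $\kappa$ the smaller of their two constants. As in their proof, the constant does not depend on $n$, $k$ or $\mathcal A$.

**Condition 3.** $p=o(n^{1/2-\xi_0})$.

Their growth condition, $p=o(n^{\rho_0})$ with $2\rho_0+2\xi_0<1$, implies Condition 3. The following theorem therefore contains their Theorems 5 and 6.

**Theorem 1.** *Assume (2), (3) and Conditions 1 and 3, and consider either of two cases.*

*(a) First stage: $\ell=\hat l$, model (4) holds, and either Condition 2 holds or $\mathcal G$ is detectable.*

*(b) Second stage: $\ell=\hat l^{\,\mathrm{aug}}$ and $\mathcal G$ is detectable.*

*Then there is a constant $\nu>0$ such that, as $n\to\infty$,*

$$
P\Big(\min_{\mathcal A:\,\mathcal G\not\subseteq\mathcal A}\ \max_{j\in\mathcal G\setminus\mathcal A}\ \ell_{j|\mathcal A}\ge\nu n^{1-\xi_0}\Big)\to1, \tag{9}
$$

*and, for every constant $C>0$,*

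$$
P\Big(\max_{\mathcal A:\,\mathcal G\subseteq\mathcal A}\ \max_{j\notin\mathcal A}\ \ell_{j|\mathcal A}<Cn^{1-\xi_0}\Big)\to1. \tag{10}
$$

**Remark 1.** Take the thresholds of the stepwise search to be small multiples of $n^{1-\xi_0}$. On the event in (9), the search cannot stop while a relevant predictor is missing. On the event in (10), a set containing $\mathcal G$ admits no further addition, and each of its redundant members falls below the deletion threshold.

**Remark 2.** The eigenvalue bounds are used only together with Condition 2. When $\mathcal G$ is detectable, and so throughout the second stage, it is enough that the $\Sigma_h$ be nonsingular.

### 2.3 Error probabilities and sure screening

The journal version also bounds the probabilities of failure, by a polynomial in $p$ times $\exp(-cn^{1-2\xi_0}/p^2)$. Its first-stage hypothesis, called first-order detectability, implies Definition 1 with a single wave. The next result thus contains Theorems 1 and 2 of Jiang and Liu (2014), with smaller error probabilities and a wider range of $p$.

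**Theorem 2.** *Theorem 1 remains true when Condition 3 is weakened to $p=o(n^{1-2\xi_0})$. For large $n$, the probabilities in (9) and (10) are then at least $1-\exp(-cn^{1-2\xi_0})$, where the constant $c>0$ may depend on $C$.*

The sure screening property (Jiang and Liu, 2013, Theorem 7) follows from the same lemmas with $\mathcal A=\emptyset$.

**Theorem 3.** *Assume (2), (3) and Condition 1. Suppose that (8) holds with $\mathcal A=\emptyset$ for every $j\in\mathcal G$, that $\xi_0<1/2$, and that $\log p=o(n^{1-2\xi_0})$. Then there are constants $\kappa_0,C>0$ for which $\hat{\mathcal M}=\{j:\hat l^{\,\mathrm{aug}}_{j|\emptyset}\ge\kappa_0n^{1-\xi_0}\}$ satisfies*

$$
P\left(\mathcal G\subseteq\hat{\mathcal M}\ \text{ and }\ |\hat{\mathcal M}|\le C|\mathcal G|\,n^{\xi_0}\right)\to1.
$$

## 3 Conclusions

The sampling errors in both stages of Siri are governed by one event, on which the sample nearly preserves the mean squares of affine functions in every slice. This event does not refer to the selected set, so uniformity over the stepwise search needs no separate argument. Since the errors are relative, the approximation is also unaffected by the conditioning of the covariance matrices. We do not claim that the range of $p$ in Theorem 2 is the largest possible.

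## A Proof of Theorems

### A.1 Proof of Theorem 1

Both statistics will be compared with the population quantity

$$
D_{j|\mathcal A}=\log v_{j|\mathcal A}(\Omega)-\sum_h s_h\log v_{j|\mathcal A}(\Sigma_h).
$$

Let $E_h$ and $\hat E_h$ denote the expectation and the sample average in slice $h$. With $\|\cdot\|$ the spectral norm, define

$$
u_h=\begin{pmatrix}1\\ \Sigma_h^{-1/2}(X-\mu_h)\end{pmatrix},\qquad
\Gamma_h=\hat E_h\,u_hu_h^T,\qquad
\Delta=\max_h\|\Gamma_h-I\|.
$$

In slice $h$, the matrix $u_hu_h^T$ has mean $I$, and each of its entries has variance at most 2. The squared spectral norm is at most the sum of the squared entries, so

$$
E\Delta^2\le\sum_h\frac{2(p+1)^2}{n_h}=O(p^2/n). \tag{11}
$$

The three lemmas below are deterministic. The third is needed only for the first stage.

**Lemma 1.** *Suppose $\Delta\le1/2$. For all $\mathcal A$ and $j\notin\mathcal A$,*

$$
\left|\hat l^{\,\mathrm{aug}}_{j|\mathcal A}/n-D_{j|\mathcal A}\right|\le3\Delta,
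\qquad\text{and, under (4),}\qquad
\left|\hat l_{j|\mathcal A}/n-D_{j|\mathcal A}\right|\le6H\Delta.
$$

*Proof of Lemma 1.* Any affine function $f$ of $X$ can be written as $w^Tu_h$. Then $E_hf^2=w^Tw$ and $\hat E_hf^2=w^T\Gamma_hw$, so

$$
(1-\Delta)E_hf^2\le\hat E_hf^2\le(1+\Delta)E_hf^2.
$$

Bounds of this form are preserved by positively weighted sums and by minimization. Now

$$
b^T\Sigma_hb=\min_aE_h(b^TX-a)^2,\qquad
b^T\Omega b=\min_a\sum_hs_hE_h(b^TX-a)^2,\qquad
W=\sum_hs_h\Sigma_h,
$$

and the same identities hold with hats. Hence, for every $b$ and every $\Psi\in\{\Sigma_1,\ldots,\Sigma_H,W,\Omega\}$,

$$
(1-\Delta)\,b^T\Psi b\le b^T\hat\Psi b\le(1+\Delta)\,b^T\Psi b. \tag{12}
$$

Minimizing over $b$ as in (6) shows that $v_{j|\mathcal A}(\hat\Psi)/v_{j|\mathcal A}(\Psi)$ lies in $[1-\Delta,1+\Delta]$. The first claim follows, because $\log\frac{1+\Delta}{1-\Delta}\le3\Delta$ for $\Delta\le1/2$.

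For the second claim, define $\lambda_i^{\mathcal A}$ and $F$ as in (5), without hats. By the Courant–Fischer principle, for $i\le|\mathcal A|$,

$$
1-\lambda_i^{\mathcal A}=\min_{\dim\mathcal U=i}\ \max_{0\ne b\in\mathcal U}\ \frac{b^TWb}{b^T\Omega b},
$$

where $\mathcal U$ runs over subspaces of vectors supported on $\mathcal A$. The same holds with hats, so (12) gives

$$
\left|\log(1-\hat\lambda_i^{\mathcal A})-\log(1-\lambda_i^{\mathcal A})\right|\le3\Delta.
$$

Both $B$ and $\hat B$ have rank less than $H$, and therefore $|\hat F(\mathcal A)-F(\mathcal A)|\le3H\Delta$ for every $\mathcal A$.

Under (4), $B$ has rank at most $q$, so $F(\mathcal A)=\log\det\Omega_{\mathcal A}-\log\det W_{\mathcal A}$. Also $W=\Sigma_h$ for all $h$. By (6), $F(\mathcal A\cup\{j\})-F(\mathcal A)=D_{j|\mathcal A}$, and the second claim follows. $\square$

**Lemma 2.** *We always have $D_{j|\mathcal A}\ge0$, with equality if $\mathcal G\subseteq\mathcal A$. If (8) holds, then $D_{j|\mathcal A}\ge n^{-\xi_0}\log(1+\kappa)$.*

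*Proof of Lemma 2.* By normality, $V_j=v_{j|\mathcal A}(\Sigma_Z)$. Since $X_j-M_j$ is orthogonal to functions of $(X_{\mathcal A},Z)$,

$$
v_{j|\mathcal A}(\Omega)=EV_j+\min_{a,b}E(M_j-a-b^TX_{\mathcal A})^2=(1+T_{j|\mathcal A})\,EV_j.
$$

Thus $D_{j|\mathcal A}=\log(1+T_{j|\mathcal A})+J_{j|\mathcal A}$. Both terms are nonnegative, the second by Jensen's inequality.

If $\mathcal G\subseteq\mathcal A$, then (3) makes $M_j$ an affine function of $X_{\mathcal A}$ and $V_j$ a constant, so both terms vanish. If (8) holds, one of the terms is at least $\log(1+\kappa n^{-\xi_0})$, which is at least $n^{-\xi_0}\log(1+\kappa)$ by concavity. $\square$

**Lemma 3.** *Assume (2)–(4) and Conditions 1 and 2. If $\mathcal G\not\subseteq\mathcal A$, then*

$$
\max_{j\in\mathcal G\setminus\mathcal A}D_{j|\mathcal A}\ge\frac{\tau_{\min}^3}{\tau_{\max}^4}\,\kappa n^{-\xi_0}.
$$

*Proof of Lemma 3.* Discarding the predictors outside $\mathcal A\cup\mathcal G$ affects neither the hypotheses nor the conclusion. We may therefore assume that $\mathcal A^c=\mathcal G\setminus\mathcal A$.

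Let $S$ and $R$ be the Schur complements of the $\mathcal A$ block in $\Omega$ and $W$, so that

$$
S^{-1}=(\Omega^{-1})_{\mathcal A^c},\qquad R^{-1}=(W^{-1})_{\mathcal A^c}.
$$

From $\tau_{\min}I\preceq W\preceq\Omega\preceq\tau_{\max}I$ we get $\tau_{\min}I\preceq R\preceq S\preceq\tau_{\max}I$. The diagonal entries of $S$ and $R$ are residual variances, so

$$
D_{j|\mathcal A}=\log(S_{jj}/R_{jj})\ge(S_{jj}-R_{jj})/\tau_{\max}.
$$

Summing over $j\notin\mathcal A$ gives

$$
\tau_{\max}\sum_{j\notin\mathcal A}D_{j|\mathcal A}
\ \ge\ \operatorname{tr}(S-R)
\ \ge\ \tau_{\min}^2\operatorname{tr}(R^{-1}-S^{-1})
\ =\ \tau_{\min}^2\sum_{j\notin\mathcal A}(W^{-1}-\Omega^{-1})_{jj}. \tag{13}
$$

The second inequality holds because the $i$th largest eigenvalues $x$ of $S$ and $y$ of $R$ satisfy $x\ge y\ge\tau_{\min}$ and $x-y=xy(y^{-1}-x^{-1})$.

The matrix $Q=W^{-1/2}\Omega W^{-1/2}$ has its eigenvalues in $[1,\tau_{\max}/\tau_{\min}]$, so $I-Q^{-1}\succeq(\tau_{\min}/\tau_{\max})(Q-I)$. Multiplying on the left and right by $W^{-1/2}$ yields

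$$
W^{-1}-\Omega^{-1}\ \succeq\ \frac{\tau_{\min}}{\tau_{\max}}\,W^{-1}BW^{-1}
=\frac{\tau_{\min}}{\tau_{\max}}\operatorname{Var}(W^{-1}\mu_Z). \tag{14}
$$

Finally, $(W^{-1}\mu_h)_j$ is the derivative in $x_j$, at $x=0$, of the log density of $X$ in slice $h$. For $j\in\mathcal G$, factor this density into those of $X_{\mathcal G\setminus\{j\}}$, of $X_j$ given $X_{\mathcal G\setminus\{j\}}$, and of $X_{\mathcal G^c}$ given $X_{\mathcal G}$. The three factors contribute $0$, $\eta_j^{(h)}/\delta_j^2$ and, by (3), a number that does not depend on $h$. Since $\delta_j^2\le W_{jj}\le\tau_{\max}$, Condition 2 gives

$$
\operatorname{Var}\left((W^{-1}\mu_Z)_j\right)=\operatorname{Var}(\eta_j^{(Z)})/\delta_j^4\ \ge\ \kappa n^{-\xi_0}/\tau_{\max}^2.
$$

By (13) and (14), the average of $D_{j|\mathcal A}$ over $j\notin\mathcal A$ is at least the stated bound. $\square$

*Proof of Theorem 1.* There is a constant $\nu>0$ such that

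$$
\max_{j\in\mathcal G\setminus\mathcal A}D_{j|\mathcal A}\ge2\nu n^{-\xi_0}\qquad\text{whenever }\mathcal G\not\subseteq\mathcal A.
$$

Under Condition 2, this is Lemma 3. If $\mathcal G$ is detectable, the first wave not contained in $\mathcal A$ supplies an index $j$ satisfying (8), and Lemma 2 applies. Lemma 2 also gives $D_{j|\mathcal A}=0$ whenever $\mathcal G\subseteq\mathcal A$.

Let $\epsilon=\min(\nu,C,1)/(7H)$. On the event $\{\Delta\le\epsilon n^{-\xi_0}\}$, Lemma 1 shows that

$$
\left|\ell_{j|\mathcal A}/n-D_{j|\mathcal A}\right|<\min(\nu,C)\,n^{-\xi_0}\qquad\text{for all }\mathcal A\text{ and }j\notin\mathcal A,
$$

so the events in (9) and (10) both occur. By Markov's inequality, (11) and Condition 3,

$$
P(\Delta>\epsilon n^{-\xi_0})\le\epsilon^{-2}n^{2\xi_0}E\Delta^2=O(p^2n^{2\xi_0-1})\to0.\qquad\square
$$

### A.2 Proof of Theorem 2

*Proof of Theorem 2.* Only the last display of the preceding proof has to change. With $s_*=\min_hs_h$, we show that

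$$
P(\Delta>t)\le2H\,9^{p+1}\exp(-s_*nt^2/32),\qquad0<t\le1. \tag{15}
$$

The theorem then follows by taking $t=\epsilon n^{-\xi_0}$ and $c=s_*\epsilon^2/64$.

For a unit vector $w$, the variable $\zeta=w^Tu_h$ is $N(m,\sigma^2)$ in slice $h$, with $m^2+\sigma^2=1$. Since $-\log(1-x)-x\le x^2$ for $|x|\le1/2$, we have, for $|\theta|\le1/4$,

$$
\log E_he^{\theta(\zeta^2-1)}
=-\tfrac12\log(1-2\theta\sigma^2)-\theta\sigma^2+\frac{2\theta^2m^2\sigma^2}{1-2\theta\sigma^2}
\le2\theta^2\sigma^4+4\theta^2m^2\sigma^2\le2\theta^2.
$$

Chernoff's bound with $\theta=\pm t/8$ gives

$$
P\left(|w^T(\Gamma_h-I)w|>t/2\right)\le2\exp(-n_ht^2/32).
$$

There is a set $\mathcal N$ of at most $9^{p+1}$ unit vectors in $\mathbb R^{p+1}$ such that $\|\Psi\|\le2\max_{w\in\mathcal N}|w^T\Psi w|$ for every symmetric matrix $\Psi$ (Vershynin, 2012, Lemmas 5.2 and 5.4, with radius $1/4$). A union bound over $w\in\mathcal N$ and $h$ proves (15). $\square$

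### A.3 Proof of Theorem 3

*Proof of Theorem 3.* Let $\kappa_0=\frac12\log(1+\kappa)$ and $t=\min(\kappa_0/6,1/2)\,n^{-\xi_0}$. The bound (15) and the first claim of Lemma 1 do not use (3), so they apply to each predictor on its own. Outside an event of probability at most $162Hp\exp(-s_*nt^2/32)\to0$, we therefore have

$$
\max_j\left|\hat l^{\,\mathrm{aug}}_{j|\emptyset}/n-D_{j|\emptyset}\right|\le\tfrac12\kappa_0n^{-\xi_0}.
$$

When this holds, $\mathcal G\subseteq\hat{\mathcal M}$ by Lemma 2, and every $j\in\hat{\mathcal M}$ has $D_{j|\emptyset}\ge\frac12\kappa_0n^{-\xi_0}$. As all $D_{j|\emptyset}$ are nonnegative, it remains to bound their sum.

By (3), $\Omega-\Sigma_h=L(\Omega-\Sigma_h)_{\mathcal G}L^T$, where $L$ has row blocks $I$ and $\beta^T$. This matrix has rank at most $|\mathcal G|$ and eigenvalues at most $\tau_{\max}$. Its positive part $P_h$ therefore has trace at most $|\mathcal G|\tau_{\max}$. Using $\log x\le x-1$,

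$$
\sum_jD_{j|\emptyset}
\le\sum_hs_h\sum_j\frac{(\Omega-\Sigma_h)_{jj}}{(\Sigma_h)_{jj}}
\le\sum_hs_h\frac{\operatorname{tr}P_h}{\tau_{\min}}
\le\frac{\tau_{\max}}{\tau_{\min}}\,|\mathcal G|.
$$

The theorem follows with $C=2\tau_{\max}/(\kappa_0\tau_{\min})$. $\square$
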